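# A note on the additive error of private clustering from one batch of statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen turned a private bi-criteria clustering into a nearly optimal one using a single batch of noisy counts, with additive error $k^{\tilde O(1/\epsilon^2)}$. We find the best exponent, up to a constant factor, for algorithms of this form. They use a black-box bi-criteria solution, release one batch of arbitrary noisy linear statistics, and compute a partition in unlimited time. Let $\epsilon$ be small and $k$ large in terms of $\epsilon$. The additive error needed for a $(1+\epsilon)$-approximate $k$-median or $k$-means partition is then $k^{\Theta(1/\epsilon^2)}$ in high dimensions and $(1/\epsilon)^{\Theta(d)}$ for $\log k\le d\le\epsilon^{-1}\log k$, ignoring logarithms and the privacy parameters. The lower bound needs no computational assumption, and it also holds for every one-round locally private protocol.

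## 1 Clustering from one batch of statistics

This note asks how far the additive error of a known approach to private clustering can be reduced. The works [11, 13] match any non-private approximation factor up to $1+O(\epsilon)$. The algorithm of Nguyen [13] projects the data, finds a private bi-criteria solution, counts the points at each of its centers, and clusters the noisy counts. Its additive error contains a factor $(1/\epsilon)^{O(d)}$ in dimension $d$, which becomes $(k/\epsilon)^{O(\log(1/\epsilon)/\epsilon^2)}$ after the projection. One could hope to do much better by replacing the counts with sums, moments or other statistics. We show that for large $k$ this can remove the $\log(1/\epsilon)$ from the last exponent, and cannot lower its order further.

**Definition 1.** Fix $z=1$ ($k$-median) or $z=2$ ($k$-means). A dataset $D$ consists of $n\ge k$ points of the unit ball $B(0,1)\subset\mathbb R^d$, and neighboring datasets differ in one point. Let $\mathrm{cost}(D,S)=\sum_{p\in D}d(p,S)^z$, and let $OPT_k(D)$ be its minimum over sets $S$ of $k$ centers. A *partition* is a map $\pi:\mathbb R^d\to[k]$. Its cost is $\min_{c_1,\dots,c_k}\sum_{p\in D}\|p-c_{\pi(p)}\|^z$.

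The next definition records the guarantee of [13, Corollary 3]. Its hidden constants are absolute and sufficiently large. Logarithms are in base 2.

**Definition 2.** A *bi-criteria oracle* receives $\gamma\in(0,1/2]$, a public map $G$ into $B(0,\log n)\subset\mathbb R^{d'}$, and the dataset $G(D)$. It is $(\epsilon_p,\delta_p)$-differentially private and returns $k(1/\gamma)^{O(d')}\log(n/\gamma)$ centers. With probability $1-O(1/n^2)$ their cost on $G(D)$ is at most
$$O(\gamma)\,OPT_k(G(D))+\mathrm{poly}\big(k,\gamma^{-d'},\log(n/\delta_p)\big)/\epsilon_p .$$

**Definition 3.** A *one-batch algorithm* has the following form.

1. Draw a map $G$ independently of the data. It must satisfy $\|G(p)\|\le\log n$ and $\mathbb E\|G(p)\|^2\le1$ on the unit ball. For each $D$, it must satisfy $OPT_k(G(D))\ge OPT_k(D)/2$ with probability $0.99$.
2. Obtain a set $S$ from a bi-criteria oracle, with any $\gamma$.
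3. Using $G$ and $S$, choose a vector-valued function $\phi$ of any dimension and a noise distribution. Release $\sum_{p\in D}\phi(p)+Z$, where $Z$ is independent noise. Alternatively, release one independently randomized message per point. The release must be $(\epsilon_p,\delta_p)$-private for each fixed value of these choices.
4. Output a partition, computed in unlimited time without further access to $D$.

The identity map and the clipped Gaussian projection of [13] are both valid in step 1. The algorithm of [13] finishes by computing a center for each part, and its analysis bounds the cost of that assignment. Our cost grants the best center of each part for free.

For $d\ge\log k$, put
$$\bar d=\min\{d,\ \epsilon^{-2}\log k\},\qquad \beta=\frac{\log k}{\epsilon^2\bar d},\qquad K=(2\beta)^{\bar d}.$$
Thus $K=k^{1/\epsilon^2}$ when $d\ge\epsilon^{-2}\log k$, and $K=(1/\epsilon)^{\Theta(d)}$ when $d\le\epsilon^{-1}\log k$.

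**Theorem 4.** *There are absolute constants $\kappa,\epsilon_0>0$ with the following property. For $\epsilon\le\epsilon_0$, $k\ge k_0(\epsilon)$ and $d\ge\log k$, there are a size $n\le K$ and a bi-criteria oracle such that every one-batch algorithm using this oracle, with $\epsilon_p\le1$ and $\delta_p\le1/n$, has cost greater than*
$$(1+\epsilon)\,OPT_k(D)+K^{\kappa}\sqrt n$$
*with probability at least $2/5$ on some dataset $D$ of size $n$.*

**Theorem 5.** *For the same $\epsilon,k,d$, every $n$ and $\epsilon_p\le 1$, there is a one-batch algorithm that, with any bi-criteria oracle, has cost at most*
$$(1+\epsilon)\,OPT_k(D)+K^{O(1)}\,\mathrm{polylog}(n/\delta_p)/\epsilon_p$$
*with probability $0.9$. Its last step is an exhaustive search.*

A one-round local protocol that outputs centers gives a one-batch algorithm: ignore the oracle and take the Voronoi partition, which costs no more than the centers do. Theorem 4 with $d=\lceil\epsilon^{-2}\log k\rceil$ therefore implies the following.

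**Corollary 6.** *Let $\epsilon\le\epsilon_0$ and let $k$ be sufficiently large. Suppose a one-round $(1,1/n)$-locally private protocol for $k$-median or $k$-means has, for all $n$ and $d$, ratio $1+\epsilon$ and additive error $A\sqrt n\cdot\mathrm{poly}(d,\log n)$ with probability $2/3$. Then $A\ge k^{\Omega(1/\epsilon^2)}$, even with shared randomness and unlimited time.*

One-round protocols for $k$-means achieve $A=k^{O_\epsilon(1)}$ [6] and $A=k^{\tilde O(1/\epsilon^2)}$ [7], with ratio $1+\epsilon$ when given an exact solver. So the exponent in [7] is optimal up to logarithmic factors.

Some restriction on the algorithm is necessary, because the exponential mechanism achieves ratio 1 with additive error $O(kd\log n/\epsilon_p)$. Theorem 4 does not cover further adaptive queries, such as recomputing centers from the data and then reassigning the points. It does not cover arguments that use more about step 2 than Definition 2. It limits reductions from arbitrary non-private $\alpha$-approximations through the case $\alpha=1$, and makes no claim about a particular $\alpha>1$.

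The earlier unconditional lower bounds that we know of are fixed polynomials in $k$ and $d$ in the central model [8, 14], and $\Omega(\sqrt n)$ in the local model [18]. Assuming one-way functions, [10] rules out efficient private Euclidean coresets with multiplicative error $\Theta(1/d^2)$. The work [2] bounds the number of centers needed to reduce the cost by a factor $\epsilon$. The quantity $\log K$ appears in Alon and Klartag [1] as the number of bits per vector needed to store approximate inner products. These last two results bound the size of a summary, while step 3 may have any size.

## 2 Hiding a small pattern

We begin with a combinatorial construction that involves neither privacy nor geometry. We want a short pattern whose presence in a string cannot be detected from a small constant fraction of the positions. That fraction must stay fixed as the pattern becomes shorter.

**Definition 7.** A *pattern* of width $\ell$ is a set of $\ell$ pairs $(j,\sigma)\in[N]\times\Sigma$ with distinct positions $j$. For a family $\mathcal F$ of such patterns and $y\in\Sigma^N$, let
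$$\mathrm{agr}(y)=\max_{F\in\mathcal F}\ \frac1\ell\,\big|\{(j,\sigma)\in F:y_j=\sigma\}\big| .$$
An *$(N,\ell,t,\eta,\zeta)$-system* consists of a finite alphabet $\Sigma$, such a family, and distributions $\mu_0,\mu_1$ on $\Sigma^N$ that have the same marginal on every set of fewer than $t$ positions and satisfy
$$\Pr_{\mu_1}[\mathrm{agr}=1]\ge1-\zeta,\qquad \Pr_{\mu_0}[\mathrm{agr}\le\eta]\ge1-\zeta .$$

Such pairs of distributions are the dual form of approximate degree lower bounds [3]. Sherstov [16] gave DNF formulas of constant width and approximate degree $N^{1-\delta}$. For the sharp exponent we need $t=\Omega(N)$ and a constant gap in agreement. We obtain both by adapting the hardness amplification of Bun and Thaler [5], refined in [4], from which we take the composition with OR and the encoding of a sparse vector as a list. The first claim is a variant of Špalek's dual polynomial for OR [17].

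**Claim 8.** *For integers $s\ge1$ and $B\ge2$, there are distributions $\nu_0,\nu_1$ on $\{0,\dots,Bs^2\}$ with the same moments up to degree $s$, with mean at most $4\sqrt s$, and with $\nu_1(0)=0$ and $\nu_0(0)\ge1-4/(B-1)$.*

*Proof.* Interpolate at $x_0=1$ and $x_j=Bj^2$ for $1\le j\le s$. Every polynomial $g$ of degree at most $s$ satisfies $g(0)=\sum_jc_jg(x_j)$, where $c_0>0$ and, for $j\ge1$,
$$|c_j|=\frac1{Bj^2-1}\prod_{i\in[s]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac{2}{Bj^2-1}\cdot\frac{\binom{2s}{s+j}}{\binom{2s}{s}} .$$
Hence $\sum_{j\ge1}|c_j|\le4/(B-1)$ and $\sum_{j\ge1}|c_j|x_j\le2\cdot4^s/\binom{2s}s\le4\sqrt s$. Rewrite the identity as
$$g(0)+\sum_{c_j<0}|c_j|\,g(x_j)=\sum_{c_j>0}c_j\,g(x_j).$$
The two sides are integrals against measures of the same total mass, which is at least 1. Normalize the left measure to get $\nu_0$ and the right one to get $\nu_1$. ∎

The next claim halves $N/t$ at a small cost in $\eta$.

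**Claim 9.** *Let $a\ge16$ be a power of two. Suppose there is an $(N,\ell,t,\eta,\zeta)$-system with $N/t\ge a^{66}$. Then for every $\zeta'>\zeta$ there is an $(N',\ell',t',\eta+2/a,\zeta')$-system with*
$$N'/t'=N/(2t),\qquad N'/\ell'=2^{16}a^7\,N/\ell .$$

*Proof.* Let $q=a^3$, $s=2^{22}a^8$, $B=a^5$ and $T=Bs^2=2^{44}a^{21}$. Let $u$ be an integer that tends to infinity, and put
$$L=32au,\qquad N'=32\sqrt s\,qNL,\qquad \ell'=\ell L,\qquad t'=tus .$$
These values have the stated ratios. We first encode each symbol, and then write the encoded string as a shuffled list.

*Encoding.* Identify $\Sigma$ with a subset of $\mathbb F_q^{4u}$. Choose $A_1,A_2\in\mathbb F_q^{L\times4u}$ such that

- $A_1\sigma+A_2\omega$ has fewer than $L/a$ zeros whenever $(\sigma,\omega)\in\mathbb F_q^{8u}$ is nonzero, and
- every $u$ rows of $A_2$ are linearly independent.

Random matrices fail these conditions with probability at most $q^{8u}(ea/q)^{32u}+(32ea)^uq^{-3u}<1$.

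An *encoding* of $\sigma$ is any vector $A_1\sigma+A_2\omega$. Encodings of different symbols agree in fewer than $L/a$ places. Given $y\sim\mu_b$, encode each symbol with an independent uniform $\omega$. This gives $y'\in\mathbb F_q^{NL}$, made of $N$ blocks. Any $u$ positions of a block are uniform, whatever its symbol. A set of fewer than $tu$ positions meets fewer than $t$ blocks in more than $u$ places, so its marginal does not depend on $b$.

*Listing.* An *item* is a pair $(j,\alpha)\in[NL]\times\mathbb F_q$. It is *true* if $y'_j=\alpha$, and *false* otherwise. Give each item an independent multiplicity, drawn from $\nu_1$ if it is true and from $\nu_0$ if it is false. Let $w$ be the vector of multiplicities and $|w|$ their sum. If $|w|\le N'$, pad the resulting multiset with blanks to size $N'$ and order it uniformly at random. Otherwise use $N'$ blanks. Call the list $y''$ and its distribution $\mu_b''$.

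*Marginals.* In a monomial in $w$ of degree less than $t'$, fewer than $tu$ variables have exponent above $s$. Its expectation given $y'$ therefore depends on fewer than $tu$ positions of $y'$. So every polynomial in $w$ of degree less than $t'$ has the same expectation for $b=0$ and $b=1$.

Let $V$ be the span of the functions of $y''$ that depend on fewer than $t'$ positions, and take $f\in V$ with $|f|\le1$. For $|w|\le N'$, the probability that given positions hold given symbols is a constant times a product of falling factorials of the multiplicities, including that of the blank. Thus $\mathbb E[f(y'')\mid w]$ equals a polynomial $Q(w)$ of degree less than $t'$ on $\{|w|\le N'\}$, and $|Q|\le1$ there. The finite differences of $Q$ of order $j<t'$ at the origin are at most $2^j$ in absolute value. Newton's expansion and Vandermonde's identity give, for every $w$,
$$|Q(w)|\le\sum_{j<t'}2^j\binom{|w|}{j}\le(4T)^{t'}e^{|w|/(2T)} .$$
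Given $y'$, the multiplicities are independent, lie in $[0,T]$, and have total mean at most $N'/8$. Since $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E\,e^{|w|/T}\le e^{N'/(4T)}$. Both $\Pr[|w|>N']$ and $\mathbb E\big[|Q(w)|\mathbf 1_{|w|>N'}\big]$ are therefore at most
$$\theta=(4T)^{t'}e^{-N'/(4T)} .$$
As $N'/t'\ge a^{66}/2\ge16T^2$, we have $\theta\le(4Te^{-4T})^{t'}\to0$. Since $\mathbb E\,Q(w)$ does not depend on $b$, it follows that $|\mathbb E_{\mu_1''}f-\mathbb E_{\mu_0''}f|\le4\theta$.

By duality between $\ell_1$ and $\ell_\infty$, there is a function $\Delta$ with $\|\Delta\|_1\le4\theta$ such that $\mu_1''-\mu_0''+\Delta$ is orthogonal to $V$. The positive and negative parts of $\Delta$ have equal mass, because $V$ contains the constants. Add them to $\mu_1''$ and $\mu_0''$ respectively and normalize. The resulting distributions have equal marginals on fewer than $t'$ positions, and each has moved by at most $2\theta$ in total variation.

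*Patterns.* To form a new pattern, take an old pattern and choose an encoding of $\sigma$ for each of its pairs $(j,\sigma)$. Each pair then names $L$ items in block $j$. Place these $\ell L$ items at any distinct positions of $[N']$. The new family contains all patterns formed in this way.

If $|w|\le N'$, every true item appears in the list, so $\mathrm{agr}(y)=1$ implies $\mathrm{agr}(y'')=1$.

In each block, the expected number of false items that appear is at most $4qL/(B-1)\le L/(2a)$. By a Chernoff bound, with probability tending to 1 no block has more than $L/a$ of them. In that case a pair $(j,\sigma)$ with $y_j\ne\sigma$ names at most $2L/a$ items that appear in the list. Hence $\mathrm{agr}(y'')\le\mathrm{agr}(y)+2/a$. Taking $u$ large makes the sum of all new error probabilities smaller than $\zeta'-\zeta$. ∎

The loss in $\eta$ is small when $N/t$ is large, so the losses from repeated halving can be summed.

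**Corollary 10.** *There is an absolute constant $\rho_0$ such that, for every power of two $r$ and every $\zeta>0$, there is an $(N,\,N/r,\,N/\rho_0,\,1/2,\,\zeta)$-system for some $N$.*

*Proof.* Below, $\rho$, $\rho_0$ and $R$ are powers of two. Let $a_\rho$ be the largest power of two with $a_\rho^{66}\le\rho$. Fix $\rho_0$ so that $a_\rho\ge16$ for $\rho>\rho_0$ and $\sum_{\rho>\rho_0}2/a_\rho\le1/2$. Put $\Pi(R)=\prod_{\rho_0<\rho\le R}2^{16}a_\rho^7$. Then $\Pi(\rho_0)=1$ and $\Pi(2R)\le R\,\Pi(R)$.

Choose $R\ge\rho_0$ with $\Pi(R)\le r<\Pi(2R)$. The number $\ell_0=R\,\Pi(R)/r$ is an integer between 1 and $R$. Let $\mu_b$ be concentrated on $(b,\dots,b)\in\{0,1\}^R$, and use the single pattern that has ones in the first $\ell_0$ positions. This is an $(R,\ell_0,1,0,0)$-system. Apply Claim 9 with $a=a_{N/t}$ until $N/t=\rho_0$. At the end $N/\ell=\Pi(R)R/\ell_0=r$. ∎

## 3 Clustering with a hidden pattern

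We now prove Theorem 4. Heavy points will force $k-1$ centers into fixed places, some of which represent the patterns. The best place for the last center will depend on which of two groups of points contains a pattern. In this section $o(\cdot)$ refers to $k\to\infty$ with $\epsilon$ fixed, uniformly in $d$.

**Parameters.** We have $1\le\beta\le\epsilon^{-2}$. Let $\tau=\beta^{-1/4}/16$, and let $r$ be the largest power of two with
$$\tau/\sqrt r\ge10^4\epsilon. \tag{1}$$
For small $\epsilon$ we have $r\ge1$ and $r\ge10^{-11}\epsilon^{-2}\beta^{-1/2}$. Take the system of Corollary 10 with this $r$ and $\zeta=\epsilon$. Only finitely many values of $r$ occur, so $N$, $|\Sigma|$ and $|\mathcal F|$ are bounded in terms of $\epsilon$. Put
$$\kappa_0=10^{-12},\quad \kappa=\frac{\kappa_0}{20\rho_0},\quad v=\lfloor K^{\kappa_0/N}\rfloor,\quad h=\Big\lfloor\frac{\bar d-1}{N}\Big\rfloor,\quad m=\lceil K^{4\kappa}\rceil .$$
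For small $\epsilon$ and large $k$,
$$K^\kappa\ge k^5,\qquad v^\ell\le k^{1/5},\qquad v^{t/2}\ge K^{5\kappa},\qquad \tau^{-h/4}\ge v|\Sigma|. \tag{2}$$
We check these in order.

- The function $\log K$ is concave in $\bar d$, and its values at $\bar d=\log k$ and $\bar d=\epsilon^{-2}\log k$ give $K\ge k^{\log(1/\epsilon)}$.
- We have $\ell\log v\le\kappa_0\bar d\log(2\beta)/r\le0.1\log k\cdot\log(2\beta)/\sqrt\beta\le0.2\log k$.
- We have $v\ge K^{\kappa_0/(2N)}$ and $t=N/\rho_0$.
- We have $\tau^{-h/4}\ge(2\beta)^{h/16}\ge K^{1/(32N)}$.

Take a maximal set of unit vectors in $\mathbb R^h$ whose pairwise inner products are at most $1-\tau$ in absolute value. The balls of radius $\sqrt{2\tau}$ around these vectors and their negatives cover the sphere, so their projections cover the unit ball of $\mathbb R^{h-1}$. For $h\ge5$ the set therefore has at least $\frac12(2\tau)^{-(h-1)/2}\ge\tau^{-h/4}$ elements. By (2) we can pick distinct members $\mathbf u(i,\sigma)$ for $i\in[v]$ and $\sigma\in\Sigma$.

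**The dataset.** Identify $\Sigma$ with a cyclic group. Draw a uniform bit $b$ and a uniform table $x\in\Sigma^{N\times v}$. Let $\lambda_{x,b}$ be the distribution of the *word*
$$\omega=\big((i_j,\ y_j+x_{j,i_j})\big)_{j\in[N]},\qquad y\sim\mu_b,\quad i\text{ uniform in }[v]^N .$$
A word gives the unit vector $P=\pm N^{-1/2}(\mathbf u(\omega_1),\dots,\mathbf u(\omega_N))\in\mathbb R^{Nh}$, with an independent uniform sign.

For a pattern $F$ and a choice of $i_j\in[v]$ at each of its positions, define a unit vector $c\in\mathbb R^{Nh}$ as follows. Its $j$-th block is $\ell^{-1/2}\mathbf u(i_j,\sigma+x_{j,i_j})$ if $(j,\sigma)\in F$, and its other blocks are zero. We call these vectors and their negatives the *pattern vectors*. Over all tables $x$ together, there are at most $2|\mathcal F|(v|\Sigma|)^\ell<k$ of them.

The dataset lies in $\mathbb R^{Nh}\times\mathbb R$, which we regard as a subspace of $\mathbb R^d$. It has three kinds of points.

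1. *Records.* The upper side has $m$ independent points $(P,2)$ with words from $\lambda_{x,b}$. The lower side has $m$ independent points $(P,-2)$ with words from $\lambda_{x,1-b}$.
2. *Poles.* There are $W=100m$ copies of each of $(0,2)$ and $(0,-2)$.
3. *Anchors.* There are $k-1$ locations with $k^3m$ copies each. They are the points $(c,0)$ for all pattern vectors $c$, followed by as many of the points $(0,5+j/k)$, $0\le j<k$, as needed.

Distinct anchors are at distance at least $\min\{\sqrt{2\tau/\ell},\,1/k\}=1/k$. We obtain $D$ by dividing all coordinates by 6. Its size satisfies $k^3m\le n\le k^4m\le K^{5\kappa}$, and so
$$\epsilon m\ge K^\kappa\sqrt n. \tag{3}$$

**Claim 11.** *With probability $1-o(1)$, we have $OPT_k(D)\ge m$, and every partition of cost at most $(1+\epsilon)OPT_k(D)+\epsilon m$ has the following property. Exactly one pole lies in a part without an anchor, and it is the pole on the side drawn from $\lambda_{x,0}$.*

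*Proof.* We compute before the division by 6. For a record, let $M=\max_c\langle P,c\rangle$ over the pattern vectors. Always $0\le M\le r^{-1/2}$. If $\mathrm{agr}(y)=1$, then $M=r^{-1/2}$. If $\mathrm{agr}(y)\le1/2$, then for every $c$, at least half of its $\ell$ blocks use a different vector $\mathbf u$ than $P$ does, and so $M\le(1-\tau/2)r^{-1/2}$.

The squared distance from a record is $1$ to its own pole, $17$ to the other pole, and $6-2M\in[4,6]$ to the nearest anchor. The squared distance from a pole to the nearest anchor is $5$. If $C_o$ consists of the anchors and one pole $o$, then
$$\mathrm{cost}(C_o)=5^{z/2}W+m+\sum_{\text{records opposite }o}(6-2M)^{z/2}\ \le\ 5^{z/2}W+7m\ \le\ 507m .$$

Two events hold with probability $1-o(1)$. First, on each side at most $2\epsilon m$ records violate their agreement condition in Definition 7. Second, on each side the sum $U$ of the vectors $P$ has $\|U\|^2\le m^{3/2}$, since the random signs give $\mathbb E\|U\|^2=m$. Assume both.

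Let $o^*$ be the pole on the side drawn from $\lambda_{x,0}$, and let $o'$ be the other pole. On $[0,1]$, the function $(6-2M)^{z/2}$ decreases at a rate between $0.4$ and $2$. By (1),
$$\mathrm{cost}(C_{o'})-\mathrm{cost}(C_{o^*})\ge\big(0.2(1-2\epsilon)\tau-4\epsilon\big)\frac m{\sqrt r}\ge1000\epsilon m. \tag{4}$$

Now consider any partition of cost at most $5^{z/2}W+10m$. Two anchors in one part would cost at least $km/2$. So the anchors lie in different parts, and one *free* part remains. The best center of an anchor's part is within $(510/k^3)^{1/z}=o(1)$ of the anchor. Moving all these centers onto their anchors raises the cost by $o(m)$.

If the free part contained neither pole, the cost would now be at least $2\cdot5^{z/2}W$. If it contained both, the cost would be at least $2\cdot2^zW$. Both values are too large, so the free part contains exactly one pole $o$. We show that the partition costs at least $\mathrm{cost}(C_o)-o(m)$.

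For $z=1$, the pole holds more than half of the points of the free part. It is therefore an optimal center for that part, and the bound follows.

For $z=2$, call a record misplaced if it is on the side of $o$ but outside the free part, or on the other side but inside it. Let $g\le2m$ be the number of misplaced records. Moving the free center from the mean to $o$ raises the cost by at most
$$\frac1W\Big\|\sum_{p\text{ in the free part}}(p-o)\Big\|^2\le\frac{2\|U\|^2+34g^2}{W}\le o(m)+g .$$
After this move the cost is at least $\mathrm{cost}(C_o)+3g$, and the bound follows again.

Applying the bound to an optimal partition gives an optimum of at least $5^{z/2}W$, which exceeds $m$ after scaling. A partition as in the claim has unscaled cost at most $\mathrm{cost}(C_{o^*})+(507+36)\epsilon m$. For small $\epsilon$ the argument above applies to it, and (4) forces $o=o^*$. ∎

Next we show that a private message chosen without knowledge of $x$ says almost nothing about $b$. The Fourier calculation is that of the pattern matrix method [15]. Bounds of this type for non-interactive local privacy appear in [9].

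**Claim 12.** *Let $\mathcal R$ be a randomized map on words, independent of $x$, such that $\Pr[\mathcal R(\omega)\in E]\le e\Pr[\mathcal R(\omega')\in E]+\delta_p$ for all words $\omega,\omega'$ and events $E$. Then*
$$\mathbb E_x\ \mathrm{TV}\big(\mathcal R(\lambda_{x,0}),\mathcal R(\lambda_{x,1})\big)\le3v^{-t/2}+\delta_p .$$

*Proof.* Let $f$ be a function on words with $|f|\le1$. For each $i\in[v]^N$, let $\hat f_i(\chi)$ be the Fourier coefficients of $f(i,\cdot)$ over $\Sigma^N$. For a character $\chi$ with support $J$, put $\psi(\chi)=\mathbb E_{\mu_1}\chi-\mathbb E_{\mu_0}\chi$. Then $|\psi(\chi)|\le2$, and $\psi(\chi)=0$ when $|J|<t$. We have
$$\mathbb E_{\lambda_{x,1}}f-\mathbb E_{\lambda_{x,0}}f=\sum_\chi\ \sum_{i_J\in[v]^J}\psi(\chi)\,v^{-|J|}\,\mathbb E\big[\hat f_i(\chi)\mid i_J\big]\prod_{j\in J}\chi_j(x_{j,i_j}).$$
The products are distinct characters of $x$. By Parseval's identity and Jensen's inequality,
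$$\mathbb E_x\big|\mathbb E_{\lambda_{x,1}}f-\mathbb E_{\lambda_{x,0}}f\big|^2\le4v^{-t}\sum_\chi\mathbb E_i|\hat f_i(\chi)|^2\le4v^{-t}. \tag{5}$$

Fix a word $\omega_0$. The distribution of $\mathcal R(\omega)$ is the sum of a measure with density at most $e$ relative to $\mathcal R(\omega_0)$ and a remainder of mass at most $\delta_p$. For each output value, apply (5) to this density divided by $e$, viewed as a function of $\omega$. Integrating over outputs bounds the expected total variation by $ev^{-t/2}+\delta_p$. ∎

It remains to supply an oracle that is valid on all inputs and uninformative on ours.

*Proof of Theorem 4.* Given $G$ and $\gamma$, let $S_0$ contain the images under $G$ of all points that are a pole or an anchor for some table $x$. There are at most $3k$ of these. Add a $\gamma2^j$-net of $B(0,2^j)$ for each $0\le j\le\lceil\log\log n\rceil$. The set $S_0$ has the size allowed by Definition 2 and does not depend on the data.

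Our oracle spends half of its budget on adding Laplace noise to
$$\mathrm{cost}(G(D),S_0)-2000\gamma\,OPT_k(G(D)),$$
which has sensitivity $O(\log^2n)$. If the result is below a suitable threshold of order $\log^3n/\epsilon_p$, it returns $S_0$. Otherwise it runs any bi-criteria oracle with the remaining budget. This satisfies Definition 2 on every dataset.

On our dataset only the records contribute to $\mathrm{cost}(G(D),S_0)$, each at most $\gamma(1+4\|G(p)\|^2)$. By Markov's inequality the total is at most $1000\gamma m$ with probability $0.99$. By Claim 11 and step 1, $OPT_k(G(D))\ge m/2$ with probability $0.99-o(1)$. So the oracle returns $S_0$ with probability at least $0.98-o(1)$.

Consider the modified run in which the oracle always returns $S_0$. Fix $G$ and the choices made in step 3, which are now independent of $x$, $b$ and the records. For a given record, let $\mathcal R$ send its word to $\phi(p)+Z$, where $p$ is the corresponding point. In the local variant, let $\mathcal R$ send the word to that point's message. The privacy of step 3 implies the hypothesis of Claim 12. Given $x$, the whole release is obtained from the output of $\mathcal R$ by adding or appending the independent contributions of the other points.

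We pass from $b=0$ to $b=1$ by changing the distribution of one record at a time. The expected total variation between the two releases, given $x$, is then at most
$$2m\,(3v^{-t/2}+\delta_p)=o(1),$$
by (2) and $\delta_p\le1/n\le1/(k^3m)$. So in the modified run, no function of $x$ and the output partition guesses $b$ with probability above $1/2+o(1)$. In the real run the bound is $0.52+o(1)$.

By Claim 11, outside an event of probability $o(1)$, a partition of cost at most $(1+\epsilon)OPT_k(D)+\epsilon m$ reveals $b$ to anyone who knows $x$. The algorithm therefore finds such a partition with probability less than $3/5$. Averaging gives a fixed dataset on which this holds, and (3) completes the proof. ∎

## 4 Clustering with the optimal exponent

To match the lower bound, we use a coarse bi-criteria solution and replace snapping by randomized rounding, as in [1].

*Proof of Theorem 5.* It suffices to obtain ratio $1+O(\epsilon)$, since dividing $\epsilon$ by a constant changes $K$ to $K^{O(1)}$. The steps are as follows.

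1. If $d\le\epsilon^{-2}\log k$, let $G$ be the identity. Otherwise use a Gaussian projection to $\Theta(\epsilon^{-2}\log k)$ dimensions, clipped to $B(0,\log n)$. In both cases $d'=\Theta(\bar d)$. Below, $p$ denotes a projected point.
2. Call the oracle with $\gamma=1/2$, and project its centers $S$ onto $B(0,\log n)$.
3. For a point $p$, let $s$ be its nearest center in $S$. Let $R$ be the least number $2^j$, $j\in\mathbb Z$, with $R\ge\max\{\|p-s\|,1/n\}$. Round the coordinates of $p$ independently and without bias to a neighboring point $y$ of the grid $s+(\epsilon R/\sqrt{\log k})\,\mathbb Z^{d'}$. Let $w$ be $\|y-p\|^2$ rounded down to a multiple of $\epsilon^2R^2$. Let $\phi(p)$ be the probability vector of the tuple $(s,R,y,w)$. Release $\sum_p\phi(p)$ with Laplace noise of scale $2/\epsilon_p$ in each coordinate.
4. For a set $C$ of $k$ centers in $B(0,\log n)$, define
$$f_C(y,w)=\min_{c\in C}\sqrt{\max\{\|y-c\|^2-w,\ 0\}} .$$
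Estimate the cost of $C$ by summing $f_C^z$ against the noisy vector. Output the Voronoi partition of a minimizer of this estimate, composed with $G$.

By [12], a Gaussian projection to $O(\epsilon^{-2}\log(k/\epsilon))$ dimensions preserves the cost of every partition within $1\pm\epsilon$, with any desired constant probability. Clipping moves no point with probability $1-o(1)$. We may therefore work with the projected data.

For fixed $s$ and $R$, a volume bound shows that $y$ has $O\big(1+\sqrt{\log k/(\epsilon^2d')}\big)^{d'}=K^{O(1)}$ possible values. Also $|S|=K^{O(1)}\log n$, while $R$ has $O(\log n)$ values and $w$ has at most $d'+1$. So there are $K^{O(1)}\log^2n$ tuples. Since $f_C=O(\log n)$, with probability $0.99$ the noise changes all the estimates simultaneously by at most $K^{O(1)}\mathrm{polylog}(n)/\epsilon_p$.

To bound the bias, fix $p$ and $C$. For $c\in C$, let $\xi_c$ be the component of $y-p$ along $p-c$, with $\xi_c=0$ if $c=p$. Then
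$$\|y-c\|^2-\|y-p\|^2=\|p-c\|^2+2\|p-c\|\,\xi_c ,$$
which gives $|f_C(y,w)-d(p,C)|\le2\max_c|\xi_c|+\epsilon R$. By Hoeffding's lemma each $\xi_c$ is subgaussian with parameter $\epsilon R/\sqrt{\log k}$, so $\mathbb E\max_c\xi_c^2=O(\epsilon^2R^2)$. For both values of $z$ it follows that
$$\big|\mathbb E f_C^z-d(p,C)^z\big|=O(\epsilon)\big(d(p,C)^z+R^z\big).$$

By the oracle's guarantee, the sum of $R^z$ over the points is $O(OPT_k)$ plus an additive term of the order stated in the theorem. Every estimate is thus accurate to within $O(\epsilon)$ times the true cost, plus such a term. The minimizer of the estimate has the claimed cost. ∎
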